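\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{The Price of Derandomizing Zeroth-Order Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $d$-dimensional box, randomized zeroth-order coordinate descent brings the expected squared stationarity measure below $\epsilon$ in $\mathcal O(dL\Delta/\epsilon)$ queries, where $L$ is the coordinatewise smoothness constant and $\Delta$ is the initial gap. We show that its randomness cannot be removed. For every fixed $p$, all large $d$ and $1\le L\Delta/\epsilon\le d^p$, there is a box on which every deterministic algorithm needs $\Omega(d^2L\Delta/(\epsilon\ln^3d))$ feasible queries. For convex objectives on a cube of diameter $R$, with $d$ large and $\epsilon\le LR^2$, every deterministic algorithm needs $\tilde\Omega(\min\{d^2,d^{3/2}\sqrt{LR^2/\epsilon}\})$ queries to minimize within $\epsilon$. Both bounds hold even if a query returns a directional derivative together with the exact value, and both are tight up to logarithmic factors.
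\end{abstract}

\section{Introduction}

In distributed demand response, an aggregator steers many agents by applying their decisions to the grid and measuring the resulting cost. Jin, Tang and Song~\cite{JTS} proposed the algorithm RZFCD for this task when the feasible set is a box. Each iteration perturbs one randomly chosen agent and takes a projected step in that agent's coordinate. The complexity is $\mathcal O(d/\epsilon)$ for both convex and nonconvex costs. The analysis needs only \emph{coordinatewise} smoothness, whose constant can be $d$ times smaller than the usual one.

An operator may prefer a predictable schedule to a random one. The cyclic zeroth-order method of~\cite{He} is one candidate, but its guarantee is exponential in the number of blocks, as noted in~\cite{JTS}. A better deterministic method might choose agents adaptively, perturb many of them at once, or use momentum. We ask whether any such method can retain the guarantees of RZFCD. The answer is no, and we determine the loss up to logarithmic factors.

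\subsection{Related Works}

\paragraph{Deterministic and randomized coordinate descent}
Randomized coordinate descent and its acceleration are analyzed in~\cite{Nes,RT,FR}. Sun and Ye~\cite{SY} showed that cyclic coordinate descent can be much slower, and asked whether a gap persists for all deterministic coordinate methods. Theorem~\ref{thm:cvx} establishes such a gap in query complexity for general convex functions. It does not address quadratics, which were their setting. For finite sums, a gap between deterministic and randomized methods was proved in~\cite{WS}.

\paragraph{Lower bounds for exact function values}
Kerger~\cite{Ker} proved a nearly quadratic deterministic bound for Lipschitz convex functions. Bounds for globally $L$-smooth functions appear in~\cite{Wu,Dorn} for the convex case and in~\cite{XY} for the nonconvex case. They cannot exceed the orders $d\sqrt{LR^2/\epsilon}$ and $dL\Delta/\epsilon$, which deterministic finite differences attain on that class. Gradient descent is now known to be optimal for finding stationary points in each fixed dimension $d\ge7$~\cite{GD7}, but that result does not compare costs as $d$ grows.

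The closest work is by Peng, Tang and Jia~\cite{PTJ}. They study nonconvex functions whose Hessians are dominated by one fixed matrix of trace $\Lambda$. For $\Lambda\Delta/\epsilon\le d$ they show, up to logarithms, that the worst-case deterministic complexity is $d\sqrt{\Lambda\Delta/\epsilon}$. Coordinatewise smoothness bounds the trace by $\Lambda=dL$, but supplies no such matrix. Our nonconvex bound is $\tilde\Omega(d\cdot\Lambda\Delta/\epsilon)$, without the square root, and it holds when $\Lambda\Delta/\epsilon$ is any fixed power of $d$ that is at least $d$.

\paragraph{Proof techniques}
We use the resisting oracle and the biased maximum of Nemirovski and Yudin~\cite{NY}, and hidden chains in the spirit of~\cite{CDHS}. Choosing each hidden direction orthogonal to a whole stage of queries is the device used in~\cite{Wu,PTJ}. Smoothing in the maximum norm follows~\cite{GN}, and our tangent planes are related to the wall function of~\cite{BJLLS}.

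\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\toprule
& Convex & Nonconvex\\
\midrule
RZFCD~\cite{JTS} & $\mathcal O(dLR^2/\epsilon)$ & $\mathcal O(dL\Delta/\epsilon)$\\
Accelerated, randomized~\cite{FR} & $\mathcal O(d\sqrt{LR^2/\epsilon})$ & --\\
Best deterministic (this paper) & $\tilde\Theta(\min\{d^2,d^{3/2}\sqrt{LR^2/\epsilon}\})$ & $\tilde\Theta(d^2L\Delta/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Worst-case query complexity over boxes under coordinatewise smoothness. The ratios $LR^2/\epsilon$ and $L\Delta/\epsilon$ lie in $[1,d^p]$ for a fixed $p$, and tildes hide powers of $\ln d$. The randomized guarantees are in expectation. The convex column assumes $\Delta=\mathcal O(LR^2)$.}
\label{tab}
\end{table}

\subsection{Our Contributions}
Table~\ref{tab} summarizes the results.
\begin{enumerate}
\item In the convex case, no deterministic method improves on accelerated full-gradient descent or cutting planes by more than logarithmic factors. When $1\le LR^2/\epsilon\le d$, determinism costs a factor $\tilde\Omega(\sqrt d)$.
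\item In the nonconvex case, with $1\le L\Delta/\epsilon\le d^p$, no deterministic method improves by more than logarithmic factors on measuring the whole gradient before each coordinate step. Determinism costs a factor $\tilde\Omega(d)$. The proof uses a new chain that has small curvature in the maximum norm and can be polynomially longer than the dimension.
\end{enumerate}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_\alpha$ for the coordinate vectors, $\mathcal P_\X$ for projection onto $\X$, $y_+=\max\{y,0\}$ and $\omega(y)=\sqrt{1+y^2}$.

\section{Problem Formulation and Preliminaries}

\subsection{Formulation of the Query Model}

We minimize $F$ over a box $\X\subset\R^d$ centered at the origin, and write $F^*=\min_\X F$. In the model of~\cite{JTS}, this is the case of $d$ scalar agents with zero local costs.

\begin{definition}
The class $\mathcal F(\X,L)$ consists of the continuously differentiable functions on $\X$ that satisfy
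$|\partial_\alpha F(x+se_\alpha)-\partial_\alpha F(x)|\le L|s|$ for all $\alpha$ whenever $x,x+se_\alpha\in\X$.
\end{definition}

As in~\cite{JTS}, stationarity is measured by $\mathfrak g(x;L)=L\big(x-\mathcal P_\X[x-\nabla F(x)/L]\big)$.

A \emph{query} is a pair $(x,u)\in\X\times\R^d$, and its reply is $\big(F(x),\langle\nabla F(x),u\rangle\big)$. This includes zeroth-order queries and partial derivatives. A \emph{deterministic algorithm} chooses each query, and finally an output $\hat x\in\X$, as an arbitrary function of the earlier replies and the problem parameters.

\subsection{Preliminaries on Random Directions}

A \emph{random sign vector} of a subspace $E$ is $v=(\dim E)^{-1/2}\sum_l\pm b_l$, where $(b_l)$ is an orthonormal basis of $E$ and the signs are independent and fair. Let $\Pi$ project onto $E$. If $\dim E\ge m/2$, then Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
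\mathbb E\,e^{\langle w,v\rangle}\le e^{\|\Pi w\|^2/m},\qquad
\mathbb P\big(|\langle w,v\rangle|>\delta\|\Pi w\|\big)\le2e^{-m\delta^2/4}.
\end{equation}
Suppose $v_1,v_2,\dots$ are drawn successively from adaptively chosen subspaces of dimension at least $m/2$. If $w$ is known beforehand and $c$ is fixed, then iterating~\eqref{eq:mgf} gives
\begin{equation}\label{eq:sum}
\mathbb P\Big(\big|\big\langle w,\textstyle\sum_sc_sv_s\big\rangle\big|>\delta\|c\|\|w\|\Big)\le2e^{-m\delta^2/4}.
\end{equation}

Both proofs take an algorithm that makes fewer than $nT$ queries. We append its output as a further query and pad the run to $T$ \emph{stages} of $n$ queries. The adversary draws random sign vectors between stages. This is a finite probability space, and one good outcome supplies a single fixed hard function.

\section{Lower Bounds}

We begin with the convex case.

\begin{theorem}\label{thm:cvx}
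There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, let $\X$ be a cube of diameter $R$, and let $0<\epsilon\le LR^2$. Consider any deterministic algorithm that makes at most
\[
c\min\left\{\frac{d^2}{\ln d},\ \frac{d^{3/2}}{\ln^{3/2}d}\sqrt{\frac{LR^2}{\epsilon}}\right\}
\]
queries. Then there is a convex $F\in\mathcal F(\X,L)$ with $F(0)-F^*\le7\epsilon$ on which its output satisfies $F(\hat x)-F^*>\epsilon$.
\end{theorem}

The nonconvex case has a larger gap.

\begin{theorem}\label{thm:ncvx}
For every integer $p\ge1$ there are constants $c_p>0$ and $d_p$ such that the following holds. Let $d\ge d_p$ and $1\le L\Delta/\epsilon\le d^p$. There is a box $\X$ such that, for any deterministic algorithm that makes at most
\[
c_p\,\frac{d^2}{\ln^3d}\cdot\frac{L\Delta}{\epsilon}
\]
queries, there is an $F\in\mathcal F(\X,L)$ with $F(0)-F^*\le\Delta$ on which its output satisfies $\|\mathfrak g(\hat x;L)\|^2>\epsilon$.
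\end{theorem}

The proofs are in Section~\ref{sec:analysis}. Standard methods give matching upper bounds, as we verify in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $\X$ be a box of diameter $R$ and let $F\in\mathcal F(\X,L)$.
\begin{enumerate}
\item If $F$ is convex and $\epsilon\le LR^2$, a deterministic algorithm achieves $F(\hat x)-F^*\le\epsilon$ with $\mathcal O(\min\{d^2\ln(2dLR^2/\epsilon),\,d^{3/2}\sqrt{LR^2/\epsilon}\})$ queries.
\item If $F(0)-F^*\le\Delta$, a deterministic algorithm achieves $\|\mathfrak g(\hat x;L)\|^2\le\epsilon$ with at most $d+2d^2L\Delta/\epsilon$ queries.
\end{enumerate}
\end{proposition}

\begin{corollary}
Under the conditions of Table~\ref{tab}, the deterministic query complexities are those in its last row.
\end{corollary}

We make three comments.
\begin{enumerate}
\item \textbf{Comparison with RZFCD.} Suppose $L=1$, the box has unit sides in the convex case, and $\Delta$ and $\epsilon$ are both proportional to $d$. This asks for a fixed accuracy per agent. RZFCD then uses $\mathcal O(d)$ queries. Deterministic methods need $\tilde\Omega(d^{3/2})$ in the convex case and $\tilde\Omega(d^2)$ in the nonconvex case. This also covers RZFCD with any seed fixed before the objective is chosen.
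\item \textbf{Comparison with global smoothness.} It is remarked in~\cite{JTS} that coordinatewise smoothness implies $\sqrt dL$-smoothness. That would contradict both theorems, but it is not correct. For convex functions the sharp constant is $dL$, attained by $\frac L2(\sum_\alpha x_\alpha)^2$. Without convexity there is no bound, as multiples of $x_1x_2$ show.
\item \textbf{Scope.} The proof of Theorem~\ref{thm:cvx} also allows infeasible queries. The proof of Theorem~\ref{thm:ncvx} uses feasibility, and its box has unequal sides. We prove no lower bound for randomized algorithms.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

\subsection{The Convex Case}

During a stage, the adversary answers using a paraboloid. It then replaces the paraboloid by finitely many tangent planes and tilts them in a direction that the stage did not probe. All entries of this direction are small, so a large tilt costs little coordinatewise curvature. The main difficulty is to smooth the tangent planes without changing any reply.

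Fix an integer $1\le T\le d/(64\ln d)$. Let $n=\lfloor d/8\rfloor$ and $\delta^2=16\ln d/d$, so that $T\delta^2\le1/4$. For a vector $A$ with at most $d$ entries, define
\[
S(A)=\max_{\pi\ge0,\ \sum\pi_t=1}\Big\{\langle\pi,A\rangle-\frac1\rho\sum_t\pi_t^\rho\Big\},\qquad\rho=1+\frac1{\ln d}.
\]

\begin{lemma}\label{lem:S}
The function $S$ is convex, nondecreasing and continuously differentiable. It commutes with adding a constant to all entries, and $\max A-1\le S(A)\le\max A$. Entries below $\max A-1$ can be deleted without changing $S$. Finally,
\[
S(A+y)\le S(A)+\langle\nabla S(A),y\rangle+\tfrac12e\ln d\,\|y\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
The partial derivatives of the penalty lie in $[0,1]$. So if $A_t<\max A-1$, moving mass from $t$ to the largest entry improves the objective, and the optimal $\pi_t$ is zero. By Cauchy--Schwarz, the Hessian of the penalty satisfies
\[
(\rho-1)\sum_t\pi_t^{\rho-2}y_t^2\ge\frac{(\rho-1)\|y\|_1^2}{\sum_t\pi_t^{2-\rho}}\ge\frac{\|y\|_1^2}{e\ln d}.
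\]
Duality between strong convexity and smoothness gives differentiability and the last inequality. The remaining claims are immediate.
\end{proof}

Let $H(w)=\|w\|^2$ if $\|w\|\le1$, and $H(w)=2\|w\|-1$ otherwise. Then $H$ is convex, continuously differentiable and $2$-Lipschitz, and $2\|w\|-1\le H(w)\le\|w\|^2$.

\medskip\noindent\textbf{1. Construct the function.}
At the start of stage $t$, orthonormal vectors $v_1,\dots,v_{t-1}$ and functions $A_1,\dots,A_{t-1}$ have been fixed. Let $Q_t$ project onto the orthogonal complement of these vectors, and put
\[
\Phi_t(x,z)=\|x-z\|^2+S\big(A_1(x,z),\dots,A_{t-1}(x,z),\ \|Q_tz\|^2-4t\big).
\]
Index the queries of the stage by $i\in J_t$. Given $(x_i,u_i)$, choose a minimizer $z_i$ of the coercive function $\Phi_t(x_i,\cdot)$. Reply with $\Phi_t(x_i,z_i)$ and $\langle\nabla_x\Phi_t(x_i,z_i),u_i\rangle$.

After the stage, let $E_t$ be the orthogonal complement of $v_1,\dots,v_{t-1}$ and of all $x_i,z_i,u_i$ with $i\in J_t$. Its dimension is at least $d/2$. Let $\Pi_t$ project onto $E_t$, draw a random sign vector $v_t$ of $E_t$, and define
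\begin{align*}
M_t(z)&=\max_{i\in J_t}\big\{2\langle Q_tz_i,z\rangle-\|Q_tz_i\|^2\big\}=\|Q_tz\|^2-\min_{i\in J_t}\|Q_t(z-z_i)\|^2,\\
A_t(x,z)&=M_t(z)-\tfrac2\delta\langle v_t,x\rangle-H(\Pi_t(x-z))-4t.
\end{align*}
Since $\Pi_tQ_t=\Pi_t$ and $\Pi_tz_i=0$ for $i\in J_t$, we have
\begin{equation}\label{eq:wall}
M_t(z)\le\|Q_tz\|^2-\|\Pi_tz\|^2 .
\end{equation}
The final function is
\[
f(x)=\min_z\Phi(x,z),\qquad\Phi(x,z)=\|x-z\|^2+S\big(A_1(x,z),\dots,A_T(x,z),-7T\big).
\]

We fix an outcome with the following properties.
\begin{itemize}
\item[(C1)] $|\langle v_t,w\rangle|\le\delta\|\Pi_tw\|$ whenever $w$ is some $e_\alpha$, or is $z_i$ or $x_i-z_i$ for a query before stage $t$.
\item[(C2)] $\|\sum_sv_s\|_\infty\le\delta\sqrt T$, and $|\langle Q_tz_i,\sum_{s\ge t}v_s\rangle|\le\delta\sqrt T\|Q_tz_i\|$ for all $t$ and $i\in J_t$.
\end{itemize}
These are at most $d^3$ scalar inequalities. By~\eqref{eq:mgf} and~\eqref{eq:sum} with $m=d$, each fails with probability at most $2d^{-4}$. So such an outcome exists.

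\medskip\noindent\textbf{2. Check convexity and smoothness.}
The function $\|w\|^2-H(\Pi_tw)=\|w-\Pi_tw\|^2+(\|\Pi_tw\|-1)_+^2$ is convex. Hence each $\|x-z\|^2+A_t(x,z)$ is jointly convex. Moving $\|x-z\|^2$ inside $S$ shows that $\Phi$ is jointly convex, so $f$ is convex.

If $z$ attains the minimum at $x$, then the differentiable function $\Phi(\cdot,z)$ touches $f$ from above at $x$. Thus $f$ is differentiable and $\nabla f(x)=\nabla_x\Phi(x,z)$. Each $A_t(\cdot,z)$ is concave, and (C1) bounds its partial derivatives by $4$ in absolute value. Lemma~\ref{lem:S} therefore gives
\[
f(x+se_\alpha)\le\Phi(x+se_\alpha,z)\le f(x)+s\,\partial_\alpha f(x)+(1+8e\ln d)s^2 .
\]
Together with convexity, this shows that $f$ is coordinatewise smooth on $\R^d$ with constant $L_0=46\ln d$.

\medskip\noindent\textbf{3. Check the replies.}
Let $i\in J_t$. Since $x_i$ and $z_i$ are orthogonal to $E_t$,
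\begin{equation}\label{eq:touch}
\big|A_t(x_i,z)-(\|Q_tz\|^2-4t)\big|\le2\|z-z_i\|^2\qquad\text{for all }z.
\end{equation}
For $s>t$, put $a=\|\Pi_sz_i\|$ and $w=\Pi_s(x_i-z_i)$. By~\eqref{eq:wall} and (C1),
\[
A_s(x_i,z_i)\le\|Q_sz_i\|^2+(2a-a^2)+(2\|w\|-H(w))-4s\le\|Q_tz_i\|^2-4t-2 .
\]
Also $-7T<-4t-1$. So all entries after the $t$th can be deleted from $\Phi$ near $(x_i,z_i)$.

By~\eqref{eq:touch} and the choice of $z_i$, we get $\Phi(x_i,z_i)=\Phi_t(x_i,z_i)$ and $\Phi(x_i,z)\ge\Phi(x_i,z_i)-2\|z-z_i\|^2$ for $z$ near $z_i$. By convexity, $z_i$ minimizes $\Phi(x_i,\cdot)$. Hence $f(x_i)$ is the value that was returned. The derivative is also correct, because $\nabla_xA_t(x_i,z_i)=-2v_t/\delta$ is orthogonal to $u_i$. In particular, $f(\hat x)\ge-4T-1$.

\medskip\noindent\textbf{4. Exhibit a better point and rescale.}
Let $y=4T\delta\sum_sv_s$. The vector $Q_tz_i$ is orthogonal to $v_1,\dots,v_{t-1}$. So (C2) gives $M_t(y)\le16T^3\delta^4\le T$, and $A_t(y,y)\le T-8T$. Consequently
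\[
f(y)\le-7T,\qquad f(\hat x)-f(y)\ge2T,\qquad\|y\|_\infty\le4T^{3/2}\delta^2 .
\]
Moreover $f(0)\le\Phi(0,0)\le-4$ and $\inf f\ge-7T-1$.

Set $F(x)=\frac\epsilon Tf(x/\sigma)$ with $\sigma=R/(8\sqrt d\,T^{3/2}\delta^2)$. This scaling is known in advance, so the construction can be run against the rescaled algorithm. We have $\sigma y\in\X$, $F(\hat x)-F^*\ge2\epsilon$ and $F(0)-F^*\le7\epsilon$. The coordinatewise smoothness constant of $F$ is
\[
\frac{\epsilon L_0}{T\sigma^2}\le\frac{900^2\,\epsilon\,T^2\ln^3d}{dR^2}.
\]
It is at most $L$ for
\[
T=\left\lfloor\min\left\{\frac d{64\ln d},\ \frac{\sqrt{dLR^2/\epsilon}}{900\ln^{3/2}d}\right\}\right\rfloor,
\]
and this $T$ is at least $1$ for large $d$. Every algorithm with fewer than $nT$ queries therefore fails, which proves Theorem~\ref{thm:cvx}. \qed

\subsection{The Nonconvex Case}

An average of many orthogonal tilts is short, so the convex construction has small gradients where many pieces tie. We now let each piece steepen as the chain moves away from it. We also need more than $d$ stages, so old directions have to be retired. For this purpose the stages are grouped into a tree, and progress along the direction of a parent switches off its children.

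Below, $c$ and $C$ are positive constants depending only on $p$, and $d$ is large in terms of $p$. Fix an integer $1\le T\le d^{p+1}$. Lemma~\ref{lem:rand} supplies an absolute constant $\eta\in(0,1)$ and a large constant $C_0=C_0(p)$. Put
\begin{gather*}
h=3p+1,\qquad m=\Big\lfloor\frac d{h+1}\Big\rfloor,\qquad n=\Big\lfloor\frac m4\Big\rfloor,\qquad\delta^2=\frac{C_0\ln d}d,\\
K=\Big\lceil\frac{200}\eta\Big\rceil,\qquad k=\Big\lfloor\Big(\frac\eta{30\delta}\Big)^2\Big\rfloor,\qquad b=\Big\lfloor\frac1K\sqrt{\frac k{2h+2}}\Big\rfloor .
\end{gather*}
Let $w_0=1$ and $D_0=Kb^2$. For $j\ge1$ let $w_j=b^{j+1}$, $D_j=Kb\sqrt{w_j}$ and $\ell_j=3\delta D_j$. Since $b^2$ is of order $d/\ln d$, we have
\begin{equation}\label{eq:par}
\begin{gathered}
T\le w_{h+1},\qquad\delta\sqrt k\le\eta/30,\qquad2(h+1)K^2b^2\le k,\\
\sqrt k\le D_0\le D_1\le\cdots,\qquad\ell_j\le\sqrt{w_j},\qquad D_j^2\le K^2b^2w_{j+1}.
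\end{gathered}
\end{equation}

Split $x$ into blocks $x^{(0)},\dots,x^{(h)}\in\R^m$. Block $j$ is constrained to the cube $\X_j=[-D_j/\sqrt m,D_j/\sqrt m]^m$, so $\|x^{(j)}\|\le D_j$. Any remaining coordinates lie in $[-1,1]$ and are ignored. This defines the box, up to a final scaling.

For $0\le j\le h$, the \emph{nodes} of level $j$ are the integer intervals $I=\{(i-1)w_j+1,\dots,iw_j\}$ with $1\le i\le\lceil T/w_j\rceil$. Nodes of level $0$ are called \emph{leaves} and are identified with stages. The \emph{parent} of a node of level $j<h$ is the node of level $j+1$ that contains it. The \emph{offset} of $I$ is $r_I=7\max I$ for a leaf and $r_I=7\max I+7$ otherwise. There are at most $(h+1)d^{p+1}$ nodes. Let $q$ be the natural logarithm of this bound.

\medskip\noindent\textbf{1. Define a smooth measure of progress.}
Given a real number $Y_I$ for each node, and $r\in\R$, put
\[
\xi_I(r)=\tfrac12\arsinh(r-r_I)-\arsinh Y_I,\qquad G(r)=\sum_I\xi_I(r)_+^q .
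\]
With $\chi(G)=(1-G)_+^3$, define
\[
\tau(Y)=\int_{-\infty}^{7T+7}\big(\chi(G(r))-\mathbf 1_{r<0}\big)\,dr .
\]
Informally, $\tau$ is a smoothed minimum of quantities that grow like $r_I+Y_I|Y_I|$. Let $r^*$ be the unique solution of $G(r^*)=1$. We call $I$ \emph{active} if $\xi_I(r^*)>0$.

\begin{lemma}\label{lem:tau}
The function $\tau$ is twice continuously differentiable. Its partial derivatives $\lambda_I=\partial\tau/\partial Y_I$ are nonnegative and vanish at inactive nodes. For all $z$,
\[
\sum_I\frac{\lambda_I}{\omega(Y_I)}\le30,\qquad|z^{\mathsf T}\nabla^2\tau\,z|\le800q\|z\|_\infty^2 .
\]
If $r^*\le7T+7$, then $\|\lambda\|^2\ge c/\ln d$.
\end{lemma}
\begin{proof}
Locally in $Y$, the integrand vanishes for all sufficiently negative $r$. Since $q\ge3$, we may differentiate twice under the integral. The resulting integrals run over $r\le\min\{r^*,7T+7\}$, where all $\xi_I\le1$.

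Write $Y_I=\sinh\theta$. Then $\omega(Y_I)=\cosh\theta$ and $\omega(r-r_I)=\cosh(2\theta+2\xi_I)$. Also $\partial_r\xi_I=1/(2\omega(r-r_I))$. Whenever $0\le\xi_I\le1$, it follows that
\begin{equation}\label{eq:cmp}
\tfrac14\,\partial_r\xi_I\le\omega(Y_I)^{-2}\le30\,\partial_r\xi_I .
\end{equation}
Now
\[
\frac{\lambda_I}{\omega(Y_I)}=\int|\chi'(G)|\,q\,(\xi_I)_+^{q-1}\,\omega(Y_I)^{-2}\,dr .
\]
By~\eqref{eq:cmp}, the sum over $I$ lies between $\frac14$ and $30$ times $\int|\chi'(G)|\,\partial_rG\,dr$. This integral is at most $1$, and it equals $1$ if $r^*\le7T+7$.

In the latter case, apply Cauchy--Schwarz and then~\eqref{eq:cmp} at $r^*$ to the active nodes:
\[
\frac1{16}\le\|\lambda\|^2\sum_I\frac{15}{\omega(r^*-r_I)}\le15(h+1)(3+\ln T)\|\lambda\|^2 .
\]
The last step uses that offsets on one level are at least $7$ apart.

For the Hessian, let $\|z\|_\infty\le1$ and use dots for derivatives along $z$ at fixed $r$. Both $\dot\xi_I^2$ and $|\ddot\xi_I|$ are at most $\omega(Y_I)^{-2}$. Let $W(r)=\sum_Iq(\xi_I)_+^{q-1}$. H\"older's inequality and the choice of $q$ give $W\le eq$ for $r\le r^*$. By Cauchy--Schwarz and~\eqref{eq:cmp},
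\[
\dot G^2\le30eq\,\partial_rG,\qquad|\ddot G|\le30(\partial_rW+\partial_rG).
\]
Since $|\chi'|\le3$ and $|\chi''|\le6$, integration gives $|\ddot\tau|\le180eq+90(eq+1)\le800q$.
\end{proof}

\noindent\textbf{2. Construct the function.}
Each node $I$ of level $j$ receives a subspace $E_I$ of block $j$, with projector $\Pi_I$, and a random sign vector $v_I$ of $E_I$. The vector is drawn at the end of stage $\min\{\max I,T\}$. Until then we call $I$ \emph{pending}.

For $j\ge1$, the subspace $E_I$ is the whole block. For leaf $t$, it is the orthogonal complement in block $0$ of the block-$0$ components of all query points and query directions of stage $t$. In both cases $\dim E_I\ge m/2$.

Let $P$ be the parent of $I$. Working downward from level $h$, define
\begin{gather*}
a_I(x)=\langle v_I,x\rangle,\qquad Y_I(x)=a_I+N_I-1,\\
N_I(x)=\Big(1+\tfrac14a_I^2+\delta^2\|\Pi_Ix\|^2+K^2(Y_P-\ell_{j+1})_+^2\Big)^{1/2}.
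\end{gather*}
The last summand is the \emph{release term}, and it is omitted at level $h$. The final function is $f(x)=-\tau(Y(x))$.

During stage $t$, the adversary answers using a simplified version of this formula. It replaces $Y_t$ by the constant $0$ and deletes all other pending nodes from $G$. It also deletes every release term whose parent is pending. The simplified formula involves only vectors that have already been drawn.

\begin{lemma}\label{lem:rand}
For suitable $\eta$ and $C_0$, some outcome has the following properties.
\begin{itemize}
\item[\textup{(N1)}] $|\langle v_I,w\rangle|\le\delta\|\Pi_Iw\|$ whenever $w$ is some $e_\alpha$, or is a point queried while $I$ is pending.
\item[\textup{(N2)}] For any set of at most $k$ nodes on one level and any coefficients $\mu_I$,
\[
\Big\|\sum\mu_Iv_I\Big\|\le\sqrt2\,\|\mu\|,\qquad\Big\|\sum\mu_Iv_I\Big\|_1\ge\eta\sqrt m\,\|\mu\|.
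\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:rand}. We fix such an outcome. By duality, (N2) also gives
\begin{equation}\label{eq:bessel}
\sum a_I(x)^2\le2D_j^2
\end{equation}
for every $x$ in the box and every set of at most $k$ nodes of level $j$.

\medskip\noindent\textbf{3. Check the replies.}
Let $(x,u)$ be queried in stage $t$. By (N1), a pending node of level $j$ has $|a_I|\le\delta\|\Pi_Ix\|\le\delta D_j$, and hence $Y_I\ge-1$. The parent of a pending node is pending. So downward induction on the level gives $Y_I\le\frac52\delta D_j<\ell_j$ for every pending node of level $j\ge1$. All deleted release terms therefore vanish near $x$.

For leaf $t$ we get $Y_t(x)=0$ and $\nabla Y_t(x)=v_t$, which is orthogonal to $u$. Since $\xi_t(r^*)\le1$,
\begin{equation}\label{eq:rstar}
r^*\le7t+\sinh2<7t+4 .
\end{equation}
Every other pending node has $r_I\ge7t+7$. For $r\le7t+4$ it satisfies $\xi_I(r)\le\arsinh1-\frac12\arsinh3<0$. These strict inequalities persist near $x$, so deleting these nodes does not change $f$ there. Thus the adversary returned exactly $f(x)$ and $\langle\nabla f(x),u\rangle$.

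\medskip\noindent\textbf{4. Bound the initial gap and the smoothness.}
At $x=0$ all $Y_I$ vanish, so $\tau\ge7$ there. Since $\tau\le7T+7$ everywhere, $f(0)-\inf f\le7T$.

The functions $Y_I$ have locally Lipschitz gradients. Let dots denote derivatives along a coordinate line. By (N1), $|\dot a_I|\le\delta$. Put $B=\frac54\delta^2+K^2\dot Y_P^2$. Differentiating $N_I^2$ gives, almost everywhere on the line,
\[
\dot N_I^2\le B,\qquad N_I|\ddot N_I|\le2B+K^2\omega(Y_P)|\ddot Y_P| .
\]
The terms involving $P$ are absent at level $h$. Since $|a_I|\le2N_I$, we also have $\omega(Y_I)\le3N_I$. Induction over the $h+1$ levels now yields
\[
|\dot Y_I|\le C\delta,\qquad\omega(Y_I)|\ddot Y_I|\le C\delta^2 .
\]
By Lemma~\ref{lem:tau}, $|\ddot f|\le800q\|\dot Y\|_\infty^2+\sum_I\lambda_I|\ddot Y_I|\le Cq\delta^2$. So $f$ is coordinatewise smooth with constant
\[
L_0=C_1\ln^2d/d,\qquad C_1=C_1(p).
\]

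\noindent\textbf{5. Show that few nodes contribute to the gradient.}
Fix a point $x$ in the box with $r^*\le7T+4$. By~\eqref{eq:rstar}, the output is such a point. Let $\mathcal S_0$ be the set of active leaves. For $j\ge1$, call a node $P$ of level $j$ \emph{releasing} if it has a child in $\mathcal S_{j-1}$ and $Y_P>\ell_j$. Let $\mathcal S_j$ consist of the active nodes and the releasing nodes of level $j$.

\begin{lemma}\label{lem:few}
For each level $j$, we have $|\mathcal S_j|\le k$ and $\sum_{I\in\mathcal S_j}(a_I)_+^2\le(\eta D_j/3)^2$.
\end{lemma}
\begin{proof}
Write $\kappa_I=r^*-r_I$. We use the identity $\sinh(\frac12\arsinh\kappa)=\operatorname{sgn}(\kappa)\sqrt{(\omega(\kappa)-1)/2}$. It shows that an active node satisfies
\begin{equation}\label{eq:act}
Y_I\le\sqrt{|\kappa_I|/2},\qquad\text{and}\qquad Y_I\le-\tfrac12\sqrt{|\kappa_I|}\ \text{ if }\kappa_I\le-2 .
\end{equation}
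Every node has $\xi_I(r^*)\le1$. So if $\kappa_I\ge100$, then
\begin{equation}\label{eq:all}
Y_I\ge\frac12\Big(\frac{\sqrt{2\kappa_I}}e-\frac e{\sqrt{2\kappa_I}}\Big)\ge\frac14\sqrt{\kappa_I}.
\end{equation}
Call an active node of level $j$ \emph{near} if $|\kappa_I|\le100w_{j+1}$, and \emph{far} otherwise.

\emph{Near nodes.} Offsets are $7w_j$ apart, so there are at most $30w_{j+1}/w_j\le30b^2$ near nodes. By~\eqref{eq:act},
\begin{equation}\label{eq:near}
\sum_{I\text{ near}}(Y_I)_+^2\le1500\,w_{j+1}^2/w_j\le(39D_j/K)^2 .
\end{equation}

\emph{Far nodes.} We claim that
\begin{equation}\label{eq:far}
a_I\le-5\sqrt{w_{j+1}},\qquad(Y_I)_+\le|a_I| .
\end{equation}
If $\kappa_I<0$, this follows from~\eqref{eq:act} and $a_I\le Y_I$. If $\kappa_I>0$, then $j<h$ because $T\le w_{h+1}$. The parent has $\kappa_P\ge\kappa_I-7w_{j+1}\ge0.93\kappa_I$. By~\eqref{eq:all} and~\eqref{eq:par},
\[
N_I\ge K(Y_P-\ell_{j+1})\ge K(0.24-0.1)\sqrt{\kappa_I}\ge3\sqrt{\kappa_I}.
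\]
Hence $a_I=Y_I+1-N_I\le-\sqrt{\kappa_I}$, and~\eqref{eq:far} follows.

There are fewer than $K^2b^2$ far nodes. Otherwise, applying~\eqref{eq:bessel} to that many of them would give $25K^2b^2w_{j+1}\le2D_j^2$, contrary to~\eqref{eq:par}. There are at most $|\mathcal S_{j-1}|$ releasing nodes. By induction, $|\mathcal S_j|\le2(j+1)K^2b^2\le k$.

\emph{Releasing nodes.} We prove the second assertion by induction on $j$, together with the bound
\[
Z_j:=\Big(\sum_{I\in\mathcal S_j}(Y_I)_+^2\Big)^{1/2}\le2D_j .
\]
For each releasing node $P$, choose a child $I\in\mathcal S_{j-1}$. These children are distinct, and
\[
K(Y_P-\ell_j)\le N_I\le(Y_I)_++1+|a_I| .
\]
By~\eqref{eq:par}, \eqref{eq:bessel} and the induction hypothesis,
\[
\Big(\sum_{P\text{ releasing}}Y_P^2\Big)^{1/2}\le\ell_j\sqrt k+\frac{Z_{j-1}+\sqrt k+\sqrt2D_{j-1}}K\le\Big(\frac\eta{10}+\frac5K\Big)D_j .
\]
At level $0$ this sum is empty. Combining it with~\eqref{eq:near}, the numbers $(Y_I)_+$ over near and releasing nodes have Euclidean norm at most $(\eta/10+44/K)D_j\le\eta D_j/3$. We have $a_I\le Y_I$ for all nodes and $a_I<0$ for far nodes, so the second assertion follows. Finally, \eqref{eq:far} and~\eqref{eq:bessel} give $Z_j\le(\eta/3+\sqrt2)D_j\le2D_j$.
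\end{proof}

\noindent\textbf{6. Bound the stationarity measure and rescale.}
We have $-\nabla f=\sum_I\lambda_I\nabla Y_I$, where
\[
\nabla Y_I=\Big(1+\frac{a_I}{4N_I}\Big)v_I+\frac{\delta^2\Pi_Ix}{N_I}+\frac{K^2(Y_P-\ell_{j+1})_+}{N_I}\nabla Y_P .
\]
The first coefficient lies in $[\frac12,\frac32]$, the middle vector has norm at most $\delta$, and the last coefficient is nonnegative. Expanding recursively, block $j$ of $-\nabla f$ has the form
\[
g=\sum_{I\in\mathcal S_j}\mu_I(v_I+\theta_I),\qquad\mu_I\ge\lambda_I/2,\qquad\|\theta_I\|\le2\delta .
\]
By Lemma~\ref{lem:tau}, we can choose the level $j$ so that $\|\mu\|^2\ge c/\ln d$. Since $|\mathcal S_j|\le k$,
\[
\Big\|\sum\mu_I\theta_I\Big\|\le2\delta\sqrt k\,\|\mu\|\le\frac\eta{15}\|\mu\| .
\]
Now (N2) and Lemma~\ref{lem:few} give $\|g\|\le2\|\mu\|$ and
\begin{align*}
\max_{x'\in\X_j}\langle g,x'-x^{(j)}\rangle&=\frac{D_j}{\sqrt m}\|g\|_1-\langle g,x^{(j)}\rangle\\
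&\ge\Big(\eta-\frac\eta{15}-\frac\eta3-\frac\eta{15}\Big)D_j\|\mu\|\ge\frac\eta2D_j\|\mu\| .
\end{align*}

Let $x^+=\mathcal P_{\X_j}[x^{(j)}+g/L_0]$ and $\gamma=L_0\|x^+-x^{(j)}\|$. Then $\gamma\le\|\mathfrak g(x;L_0)\|$. The projection inequality gives $\langle g,x'-x^+\rangle\le2D_j\gamma$ for all $x'\in\X_j$. Also $\langle g,x^+-x^{(j)}\rangle\le2\|\mu\|\gamma/L_0$. Adding these inequalities and using the previous display,
\[
\gamma\ge\frac\eta8\min\{\|\mu\|,L_0D_j\}.
\]
For large $d$ we have $L_0D_j\ge L_0Kb^2\ge1$. Hence $\|\mathfrak g(\hat x;L_0)\|^2>\epsilon_0$, where $\epsilon_0=c_1/\ln d$ for some $c_1=c_1(p)>0$.

Set $F(x)=\nu f(x/\sigma)$ with $\nu=\epsilon L_0/(L\epsilon_0)$ and $\sigma^2=\nu L_0/L$, and scale the box by $\sigma$. Then $F\in\mathcal F(\X,L)$. The stationarity measure is multiplied by $\nu/\sigma=\sqrt{\epsilon/\epsilon_0}$, so $\|\mathfrak g(\hat x;L)\|^2>\epsilon$. The initial gap is at most $7T\nu$, which is at most $\Delta$ for
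\[
T=\left\lfloor\frac{c_1}{7C_1}\cdot\frac d{\ln^3d}\cdot\frac{L\Delta}\epsilon\right\rfloor .
\]
For large $d$ this lies in $[1,d^{p+1}]$. The box does not depend on the algorithm, and every algorithm with fewer than $nT$ queries fails. This proves Theorem~\ref{thm:ncvx}. \qed

\section{Conclusion}

Under coordinatewise smoothness, the random choice of an agent in RZFCD cannot be replaced by any deterministic rule without a polynomial loss. In the accuracy ranges treated here, deterministic methods gain at most logarithmic factors over methods that repeatedly measure the entire gradient.

Several questions remain open. We do not know whether the logarithmic gaps can be closed, or whether Theorem~\ref{thm:ncvx} holds on a cube or for superpolynomial values of $L\Delta/\epsilon$. It would also be useful to know how many random bits are needed to reach the rate of RZFCD. Finally, our hard functions are not power flow models, and the structure of a real grid may allow faster deterministic schedules.

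\begin{thebibliography}{99}
\bibitem{JTS} R.~Jin, Y.~Tang and J.~Song. Zeroth-order feedback-based optimization for distributed demand response. arXiv:2311.00372, 2023.
\bibitem{He} Z.~He, S.~Bolognani, J.~He, F.~D\"orfler and X.~Guan. Reference \texttt{he2022zeroth} in~\cite{JTS} is the work meant here; we rely only on the description given there and have not checked its bibliographic details.
\bibitem{Nes} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22(2), 2012.
\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v c. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.}, 144, 2014.
\bibitem{FR} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel and proximal coordinate descent. arXiv:1312.5799.
\bibitem{SY} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
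\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
\bibitem{Ker} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{Wu} W.~Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230.
\bibitem{Dorn} Y.~Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem{XY} Y.~Xia and X.-T.~Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{PTJ} Y.~Peng, Z.~Tang and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
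\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16(3), 2006.
\bibitem{Bub} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 8, 2015.
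\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:rand}}\label{app:rand}

Property (N1) consists of at most $d^C$ inequalities, where $C$ does not depend on $C_0$. By~\eqref{eq:mgf}, each fails with probability at most $2e^{-m\delta^2/4}$. For large $C_0$, the total failure probability tends to zero.

For (N2), fix a set of at most $k$ nodes on one level. Let $V$ have their vectors $v_1,v_2,\dots$ as columns, in the order drawn. Fix a unit vector $\mu$ and put $s_l=\sum_{i\le l}\mu_iv_i$. The process $\|s_l\|^2-\sum_{i\le l}\mu_i^2$ is a martingale with increments $2\mu_l\langle v_l,s_{l-1}\rangle$. Stop it when its absolute value first exceeds $1/8$.

Before that time $\|s_{l-1}\|^2\le9/8$. So by~\eqref{eq:mgf}, the conditional moment generating function of the $l$th increment at $\theta$ is at most $\exp(5\theta^2\mu_l^2/m)$. Chernoff's bound gives
\[
\mathbb P\big(\big|\|V\mu\|^2-1\big|>1/8\big)\le2e^{-m/1280}.
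\]
For a fixed unit vector $z$, inequality~\eqref{eq:sum} gives $\mathbb P(|\langle z,V\mu\rangle|>1/4)\le2e^{-m/64}$.

The unit sphere of $\R^l$ has a $\frac14$-net of size at most $9^l$. The operator norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the same holds for its quadratic form~\cite[Sections 4.2 and 4.4]{Ver}.

Let $s=\lceil\eta^2m\rceil$. Choose the absolute constant $\eta$ so that $(9em/s)^s\le e^{m/128}$ for large $m$. We take a union bound over node sets, nets for $\mu$, coordinate sets of size $s$, and nets for $z$ supported on those sets. Node sets and nets for $\mu$ contribute a factor $e^{Ck\ln d}$, which is at most $e^{m/2560}$ for large $C_0$. Hence, with probability tending to one, every such $V$ and every unit vector $\mu$ satisfy two properties:
\begin{itemize}
\item $\frac34\le\|V\mu\|^2\le\frac54$;
\item any $s$ entries of $V\mu$ have Euclidean norm at most $\frac12$.
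\end{itemize}
Remove the $s$ entries of $V\mu$ that are largest in absolute value. The remainder has squared norm at least $\frac12$, and its entries are at most $1/(2\sqrt s)$ in absolute value. Therefore $\|V\mu\|_1\ge\sqrt s\ge\eta\sqrt m$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

A full gradient costs $d$ queries.

Suppose $F$ is convex. Its mollifications have positive semidefinite Hessians of trace at most $dL$, so $F$ is $dL$-smooth. The accelerated method of~\cite{AT} queries only feasible points and needs $\mathcal O(\sqrt{dLR^2/\epsilon})$ gradients.

For the other bound, $F$ exceeds its linearization at the origin by at most $dLR^2/2$. Restrict $\X$ to the points where this linearization is within $dLR^2$ of its minimum. The resulting convex body contains every minimizer, and $F$ varies by at most $2dLR^2$ on it. The center of gravity method~\cite[Theorem 2.1]{Bub} then needs $\mathcal O(d\ln(2dLR^2/\epsilon))$ gradients.

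For general $F$, start at the origin and compute $\mathfrak g(x;L)$. Stop if its squared norm is at most $\epsilon$. Otherwise some coordinate has $\mathfrak g_\alpha^2>\epsilon/d$. The feasible step $x\leftarrow x-\mathfrak g_\alpha e_\alpha/L$ decreases $F$ by at least $\mathfrak g_\alpha^2/(2L)>\epsilon/(2dL)$. So there are at most $2dL\Delta/\epsilon$ such steps. \qed

\end{document}
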